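# The Dimension Matters: The Price of One Dimension in Multi-Vector Collaborative Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Diversity-Promoting Collaborative Metric Learning (DPCML) gains expressiveness by giving each user $C$ vectors at a fixed dimension $d$. We ask how many vectors it takes to make up for one missing dimension. Our examples have $d+1$ pairs of users with opposite tastes, and one vector per user fits them in dimension $d+1$. For every $d\ge3$, matching their $m$-level ratings in dimension $d$, up to a user-specific affine map and rounding, takes more than $\sqrt m/(8(d+1)^2)$ vectors in the worst case, and $\lceil\sqrt m\rceil$ vectors suffice. The exponent is therefore exactly $1/2$, whereas classical cell counting gives an exponent $O(1/d)$. If only the users' rankings of $N$ items must be reproduced, then $\Omega_d((N/\log N)^{1/4})$ vectors are necessary in the worst case and $\lceil\sqrt N\rceil$ suffice. The lower bounds allow arbitrary embeddings, norms and margins. They concern graded or ranked feedback, and the binary case remains open.

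## 1 Introduction

Collaborative Metric Learning (CML) [2] places users and items in $\mathbb R^d$ and recommends the items nearest to a user. Bao et al. [1] argue that one point cannot serve a user with several interests. Their method, DPCML, keeps $d$ fixed, assigns $C$ points to each user, and scores an item by its distance to the closest one.

Recent theory supports this design. Imitating a multi-vector model by single vectors can require a far larger dimension, in some cases an exponentially larger one [5–8]. But a designer who wants more capacity could also raise $d$. To find the limits of the multi-vector strategy, we need the opposite comparison:

> *How many vectors per user does it take to make up for one missing dimension?*

One might expect the price to be small when $d$ is large. Cell counting [9] allows $C$ vectors to multiply the number of distinguishable items by about $C^{d/2}$. For ratings with $m$ levels, this suggests that about $m^{2/d}$ vectors replace a dimension. We show that so few do suffice when $d+1$ users each follow their own attribute (Rem. 1).

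**Contributions.** The answer changes once each of those users has a counterpart with the opposite taste. The price becomes $\Theta_d(\sqrt m)$ in every dimension $d\ge3$, and the lower bound has an explicit constant polynomial in $d$. The reason is that two opposed users force a sum of two convex functions to be nearly constant on the items. Their extra vectors can then carry information only by using up a dimension.

A recommender is judged by its lists, so we also ask:

> *Does the price stay polynomial when only the order of the items matters?*

Now each user may distort the ratings by an arbitrary increasing function, which destroys the relation between opposed users. We restore a weaker relation by a fixed-point rescaling and exploit it through matroid intersection. This gives a lower bound of order $(N/\log N)^{1/4}$ for $N$ items, again in every fixed dimension.

To our knowledge, these are the first lower bounds for this trade whose exponents do not vanish as $d$ grows. Related work is discussed in Appendix A.

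## 2 Methodology

### 2.1 Preliminary

A DPCML model has item vectors $q_v\in\mathbb R^d$, user vectors $p_u^1,\dots,p_u^C\in\mathbb R^d$, and scores
$$s(u,v)=\min_{c\in[C]}\|p_u^c-q_v\|^2. \tag{1}$$
Smaller scores are preferred, and CML is the case $C=1$. Throughout, $1\le d<D$ and $m\ge2$.

**Definition 1 (Opposed Table).** Each item has an attribute vector $x\in[m]^D$. There are $2D$ users, $i^+$ and $i^-$ for $i\in[D]$, with ratings
$$t_{i^+}(x)=x_i,\qquad t_{i^-}(x)=m+1-x_i.$$
We also write $t_u(v)$ for the rating of item $v$. The table is *complete* if every $x\in[m]^D$ occurs. A table with $N$ items is *strict* if $m=N$ and each attribute is a permutation of $[N]$. Thus a strict table consists of $D$ rankings and their reverses.

**Definition 2 (Fitting).** A model *fits the scores* of a table if each user has constants $\alpha_u>0$ and $\gamma_u$ such that
$$|\gamma_u-\alpha_us(u,v)-t_u(v)|\le\tfrac12\quad\text{for all }v.$$
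It *fits the rankings* if $t_u(v)>t_u(v')$ implies $s(u,v)<s(u,v')$.

CML in dimension $D$ fits every opposed table in both senses. Put the item at $x$, and put $i^\pm$ sufficiently far out on the positive or negative $i$-th axis.

### 2.2 Motivating Example

Take $d=3$ and $D=4$. Write one attribute as two digits in base $\lceil\sqrt m\rceil$. Use them as the height and the angular position of a site on a cylinder. Store the other three attributes as tiny displacements from that site, along the axis, around it, and away from it.

Consider the two users who care about the radial attribute. One places a vector on the axis at each height, and so prefers small radii. The other places a distant vector at each angle, and so prefers large radii. Each uses about $\sqrt m$ vectors.

**Motivation and Discussion.** Neither user's nearest vector identifies the site, but the two together do. An opposed pair can thus distinguish $C^2$ sites. Our lower bound shows that, up to constants, no embedding gains more than this factor from each dimension it uses up.

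### 2.3 Trading Dimensions for Vectors

The example extends as follows.

**Theorem 1 (Construction).** Let $3\le d<D$, and let $k$ be even with $2\le k\le(d+1)/2$. Every opposed table has a DPCML model in $\mathbb R^d$ that fits its scores and its rankings with
$$C=\lceil m^{1/k}\rceil^{\,D-d-1+k/2}.$$

The exponent of $m$ is $\frac12+\frac{D-d-1}{k}$. The first missing dimension costs $\sqrt m$. For large $d$, each further one costs only about $m^{2/d}$.

**Remark 1.** If the users $i^-$ are deleted, the construction needs only $C=\lceil m^{1/k}\rceil^{D-d}$ with $k=\lceil d/2\rceil$. Any argument that ignores the opposition is therefore limited to exponent $1/\lceil d/2\rceil$ at $D=d+1$.

### 2.4 General Framework

We prove the lower bounds for *generalized models* of dimension $d$:
$$s(u,v)=b_v-\max_{c\in[C]}\big(\langle p_u^c,q_v\rangle+\beta_u^c\big), \tag{2}$$
where the biases $b_v,\beta_u^c$ are arbitrary reals. Expanding the square shows that (2) contains (1). It also contains multi-vector matrix factorization [3, 4]. Norm bounds and the diversity regularizer of [1] only select among such models, so they cannot evade the lower bounds.

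## 3 Expressiveness Analysis

All proofs are in Appendix B.

**Theorem 2 (Lower Bound for Scores).** Suppose that
$$C\le\Big(\frac{m}{54D^4}\Big)^{D/(2d+2)}. \tag{3}$$
Then no generalized model of dimension $d$ with $C$ vectors per user fits the scores of the complete table. The same holds for some opposed table with only $O_D(C\log m)$ items.

**Theorem 3 (Lower Bound for Rankings).** There is a constant $A=A(D)$ with the following property. For all sufficiently large $N$, there is a strict table with $N$ items such that every generalized model of dimension $d$ that fits its rankings has
$$C\ge\frac1A\Big(\frac N{\log N}\Big)^{D/(D+3d+3)}.$$

Taking $D=d+1$, and $k=2$ in Thm. 1, answers both questions.

**Corollary 1 (The Price of One Dimension).** Fix $d\ge3$ and $D=d+1$, and consider DPCML in $\mathbb R^d$.

1. The least $C$ that suffices to fit the scores of every opposed table with $m$ levels satisfies
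$$\frac{\sqrt m}{8(d+1)^2}<C\le\lceil\sqrt m\rceil.$$
2. The least $C$ that suffices to fit the rankings of every strict table with $N$ items is $\Omega_d((N/\log N)^{1/4})$ and at most $\lceil\sqrt N\rceil$.

In both cases, one vector per user suffices in dimension $d+1$.

## 4 Conclusion & Future Remarks

On opposed tables, one dimension is worth polynomially many user vectors, with an exponent that stays bounded away from zero as $d$ grows. For scores and $d\ge3$, the exponent is exactly $1/2$. For rankings we have not closed the gap between $1/4$ and $1/2$.

These are worst-case statements for many rating levels or long rankings, and they do not conflict with the empirical gains in [1]. Our construction uses widely separated scales, so its margin is tiny once it is shrunk into the unit ball. We also leave open whether richer sets of users raise the exponent, and whether a dimension-free exponent holds for binary feedback.

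## Appendix A. Prior Arts

### A.1 Replacing Vectors by Dimensions

Multi-vector users appear in [3, 4] for inner products and in [1] for distances. The cost of replacing several vectors by one is studied for approximate scores in [5, 6] and for relevance orderings in [7]. Bun and Juvekar [8] prove an exponential cost already for intersections of two halfspaces. These results all bound the dimension of a single-vector model.

### A.2 Replacing Dimensions by Vectors

For $C=1$, dimension lower bounds are known for preference profiles [10], top-$k$ retrieval [11] and triplet comparisons [12]. For $d=1$ and binary feedback, spanning paths of low crossing number [13] turn each halfspace on $N$ points of $\mathbb R^D$ into $O(N^{1-1/D})$ intervals.

For general $d$ and $C$, the closest tool is the bound of Aronov, Bern and Eppstein on arrangements of convex polyhedra (see [9]). It gives $O_D(m^{d+1}C^{\lceil d/2\rceil})$ rating patterns for (2), and hence exponent $(D-d-1)/\lceil d/2\rceil$. This is stronger than our bounds when $D$ is a large multiple of $d$, but it tends to zero when $D-d=o(d)$. We do not use it below.

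### A.3 Borrowed Ideas

Lem. 4 uses a maximum-volume basis, also called an Auerbach basis or barycentric spanner [14]. The rescaling in Lem. 6 is in the spirit of Forster's isotropic position [15]. The weights in Lem. 5 play the role of a fractional matroid matching [16]. Lem. 7 follows the counting method of [17]. Placing points on orthogonal circles, as in Thm. 1, goes back to Lenz's construction for repeated distances.

## Appendix B. The Bounds and Their Proofs

Put $r=d+1$, so that $2\le r\le D$. The letter $A$ denotes constants depending only on $D$, which may change from line to line.

### B.1 Preliminary Lemmas

**Lemma 1 (Poincaré–Miranda).** Let $F:[-1,1]^D\to\mathbb R^D$ be continuous. Suppose $F_i(\sigma)\le0$ whenever $\sigma_i=-1$, and $F_i(\sigma)\ge0$ whenever $\sigma_i=1$. Then $F$ has a zero.

**Lemma 2 (Matroid Intersection [18]).** For two matroids on a finite set $E$, the largest common independent set has size $\min_{E=E_1\sqcup E_2}\big(\mathrm{rk}_1(E_1)+\mathrm{rk}_2(E_2)\big)$.

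**Lemma 3 (Sign Patterns [19, 20]).** If $n\ge p$, then $n$ real polynomials of degree at most $\delta$ in $p$ variables take at most $(22\delta n/p)^p$ sign vectors in $\{-,0,+\}^n$.

### B.2 Key Lemmas

Represent an item by $y=(q,b)\in\mathbb R^r$. In a generalized model, $-s(u,v)=f_u(y)$, where
$$f_u=\max_c\ell_{u,c},\qquad \ell_{u,c}(q,b)=\langle p_u^c,q\rangle+\beta_u^c-b.$$
Give each user *thresholds* $\theta_{u,0}<\dots<\theta_{u,m}$, and call $[\theta_{u,t-1},\theta_{u,t}]$ the *window* of rating $t$. The thresholds are *even* if each user's windows have equal width.

Let $X$ be the set of all $x\in[m]^D$ for which some $y\in\mathbb R^r$ puts every $f_u(y)$ in the window of $t_u(x)$. If a model fits the scores of a table, then all its attribute vectors lie in $X$ for some even thresholds. If it fits the rankings, the same holds for some arbitrary thresholds.

For each $x\in X$, fix a witness $y(x)$. For each user, fix an *active index* $c$ attaining the maximum at $y(x)$. Let $a_i$ and $\bar a_i$ be the gradients of the active affine functions of $i^+$ and $i^-$, each divided by the width of that user's window for $x$. These vectors depend on $x$.

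Take $x'\in X$ and put $z=y(x')-y(x)$. If $c$ is the active index of $u$ at $x$, then
$$\nabla\ell_{u,c}\cdot z\le f_u(y(x'))-f_u(y(x)), \tag{4}$$
with equality if $c$ is also active at $x'$. We record four facts.

- **(F1)** If $x'_i=x_i$, then $a_i\cdot z\le1$ and $\bar a_i\cdot z\le1$.
- **(F2)** If in addition $i^+$ has the same active index at $x$ and $x'$, then $|a_i\cdot z|\le1$. The same holds for $i^-$ and $\bar a_i$.
- **(F3)** If both $i^+$ and $i^-$ keep their active indices, then $\min(a_i\cdot z,\bar a_i\cdot z)\le1$ and $\max(a_i\cdot z,\bar a_i\cdot z)\ge-1$.
- **(F4)** The vector $e=(0,\dots,0,1)$ has $a_i\cdot e<0$ and $\bar a_i\cdot e<0$.

Facts (F1) and (F2) follow from (4), and (F4) follows from the form of $\ell_{u,c}$. For (F3), use (F2) when $x'_i=x_i$. Otherwise the two ratings move in opposite directions, so one product is nonnegative and the other is nonpositive.

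**Lemma 4 (Even Thresholds).** If the thresholds are even and (3) holds, then $|X|\le m^D/2$.

*Proof.* Apply an increasing affine map to each $f_u$ so that the window of $t$ is $[t-\frac12,t+\frac12]$. Then $f_{i^+}+f_{i^-}\in[m,m+2]$ at every witness.

**Step 1: labels.** Fix $x\in X$ and put $n_i=a_i+\bar a_i$. Among the $2D$ vectors $a_i$ and $2r\,n_i$, choose a basis of their span of maximum volume. Write it as
$$\{a_i:i\in I\}\cup\{2r\,n_i:i\in J\},\qquad |I|+|J|\le r.$$
By Cramer's rule, each of the $2D$ vectors has coefficients in $[-1,1]$ in this basis. Hence $M(z)=\max_i\max(|a_i\cdot z|,\,2r|n_i\cdot z|)$ satisfies
$$M(z)\le\sum_{i\in I}|a_i\cdot z|+2r\sum_{i\in J}|n_i\cdot z|. \tag{5}$$

By (F4), $0<|a_i\cdot e|\le|n_i\cdot e|\le M(e)/(2r)$. If $J$ were empty, (5) would give $M(e)\le M(e)/2$. So $J\ne\emptyset$.

The *label* of $x$ records $I$, $J$, the attributes $x_i$ for $i\in I$, and the active indices of $i^+$ and $i^-$ for $i\in J$.

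**Step 2: a label nearly determines $x$.** Suppose $x'$ has the same label. For $i\in J$, equality holds in (4) for both users, so $|n_i\cdot z|\le2$. For $i\in I$, (F1) gives
$$n_i\cdot z-1\le a_i\cdot z\le1,\qquad\text{so}\qquad |a_i\cdot z|\le1+\frac{M(z)}{2r}.$$
Then (5) yields $M(z)\le M(z)/2+4r^2$, that is, $M(z)\le8r^2$.

By (4), $x'_i-x_i\ge a_i\cdot z-1\ge-8r^2-1$ for every $i$. Exchanging $x$ and $x'$ bounds the difference from above. Within one label, each attribute therefore takes at most $8r^2+2\le9D^2$ values.

**Step 3: counting.** Let $j=D-|I|$. Since $J\ne\emptyset$, we have $1\le j\le D$, and
$$|J|\le j-(D-r)\le jr/D.$$
There are at most $D^jm^{D-j}$ choices of $I$ and its attributes. The number of choices of $J$ and its indices is at most
$$(1+DC^2)^{j-(D-r)}\le(2D)^jC^{2jr/D}.$$
Each such label is shared by at most $(9D^2)^j$ vectors. Using (3),
$$|X|\le m^D\sum_{j\ge1}\Big(\frac{18D^4C^{2r/D}}m\Big)^j\le m^D\sum_{j\ge1}3^{-j}=\frac{m^D}2.\qquad\square$$

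For arbitrary thresholds, $f_{i^+}+f_{i^-}$ need not be nearly constant, and we need different labels.

**Definition 3 (Plan).** A *plan* is a partition of $[D]$ into sets $R,S,T,B,O$, together with a marked side ($+$ or $-$) for each $i\in B$, such that
$$2|R|+|S|+|T|+|B|\le r,\qquad |B|\le|R|,\qquad |S|\le r-1. \tag{6}$$
Given vectors $g_i,\bar g_i\in\mathbb R^r$, let $V_g(z)$ be the maximum of $0$ and the following quantities.

| Index | Quantities |
|---|---|
| $i\in R$ | $\lvert g_i\cdot z\rvert$ and $\lvert\bar g_i\cdot z\rvert$ |
| $i\in S$ | $g_i\cdot z$ and $\bar g_i\cdot z$ |
| $i\in T$ | $\min(g_i\cdot z,\bar g_i\cdot z)$ and $-\max(g_i\cdot z,\bar g_i\cdot z)$ |
| $i\in B$ | $\lvert g_i^*\cdot z\rvert$, where $g_i^*$ is the vector on the marked side |

**Lemma 5 (Balanced Frames).** There is $K=K(D)$ with the following property. Let $g_i,\bar g_i$ $(i\in[D])$ and $h_1,\dots,h_r$ be vectors in $\mathbb R^r$ with
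$$\sum_i(g_ig_i^\top+\bar g_i\bar g_i^\top)+\sum_lh_lh_l^\top=\mathrm{Id},\qquad\|g_i\|=\|\bar g_i\|.$$
Suppose some unit vector $\tilde e$ has $g_i\cdot\tilde e\le0$ and $\bar g_i\cdot\tilde e\le0$ for all $i$. Then some plan satisfies
$$\|z\|\le K\max\big(V_g(z),\,\max_l|h_l\cdot z|\big)\quad\text{for all }z\in\mathbb R^r. \tag{7}$$

*Proof.* Call the $2D+r$ vectors the frame, and give each a weight equal to its squared length. The total weight is $r$. Let $Y$ be a subspace, and take the trace of the identity above against the orthogonal projection onto $Y$. This shows that
$$\text{weight inside }Y\le\dim Y,\qquad\text{weight outside }Y\ge r-\dim Y. \tag{8}$$

**Step 1: the sets $R,S,T$.** Let $R$ be a set of maximum size whose $2|R|$ vectors $g_i,\bar g_i$ are linearly independent, and let $U$ be their span. Every other pair has rank at most one modulo $U$.

Call $i$ *good* if neither $g_i$ nor $\bar g_i$ lies in $U$. In that case $\bar g_i\equiv\mu_ig_i\pmod U$ with $\mu_i\ne0$. Choose a maximal set of good indices whose $g_i$ are independent modulo $U$. Put those with $\mu_i<0$ in $S$ and those with $\mu_i>0$ in $T$.

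Let $W$ be the span of $U$, the chosen $g_i$, and all $h_l$. It contains both vectors of every good pair. Put $b=r-\dim W$.

**Step 2: the set $B$.** Let $E$ be the set of indices whose pair has a vector outside $W$. Such a pair is not good, so it consists of a vector $g_i^*\notin W$ and a vector $g_i^\circ\in U$. Define two matroids on $E$. The first is represented by the $g_i^*$ modulo $W$, and the second by the $g_i^\circ$.

Consider a partition $E=E_1\sqcup E_2$. Every frame vector outside $W+\mathrm{span}\{g_i^*:i\in E_1\}$ is some $g_i^*$ with $i\in E_2$. Applying (8) twice,
$$b-\mathrm{rk}_1(E_1)\le\sum_{i\in E_2}\|g_i^*\|^2=\sum_{i\in E_2}\|g_i^\circ\|^2\le\mathrm{rk}_2(E_2).$$
By Lem. 2 there is a common independent set $B$ of size $b$. Its $2b$ vectors are linearly independent, because the $g_i^\circ$ lie in $W$. Since $R$ has maximum size, $|B|\le|R|$.

Mark the side of $g_i^*$ for $i\in B$, and let $O$ hold the remaining indices. The first inequality in (6) holds because $2|R|+|S|+|T|\le\dim W$.

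If $|S|=r$, then $U=0$ and $\bar g_i=\mu_ig_i$ with $\mu_i<0$ on $S$. Then $\tilde e$ would be orthogonal to a basis, which is impossible. So we have a plan.

**Step 3: the right side of (7) vanishes only at $0$.** Suppose it vanishes at $z$. The conditions on $R$ give $z\perp U$, so $\bar g_i\cdot z=\mu_i\,g_i\cdot z$ on $S\cup T$.

On $S$ both products are nonpositive and $\mu_i<0$, so both vanish. On $T$ zero lies between the two products and $\mu_i>0$, so again both vanish. Hence $z\perp W$. The conditions on $B$ then give $z=0$.

**Step 4: a uniform constant.** For a fixed plan, the maximum in (7) is jointly continuous in $z$ and the frame, and positively homogeneous in $z$. By Step 3, its minimum over unit $z$ stays bounded away from zero on a neighborhood of the given frame. The frames satisfying the hypotheses, together with $\tilde e$, form a compact set. A finite subcover gives one $K$ for all of them. $\square$

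**Lemma 6 (Arbitrary Thresholds).** There is $A_0=A_0(D)$ such that $|X|\le m^D/2$ whenever $C\le(m/A_0)^{D/(D+3r)}$.

*Proof.* Choose $L>0$ larger than all distances between witnesses.

**Step 1: balancing.** Fix $x\in X$. For $\sigma\in[-1,1]^D$, put $\lambda_i=\min(1,1+\sigma_i)$ and $\bar\lambda_i=\min(1,1-\sigma_i)$. Define
$$Q=L^{-2}\mathrm{Id}+\sum_i\big(\lambda_i^2a_ia_i^\top+\bar\lambda_i^2\bar a_i\bar a_i^\top\big),$$
$$g_i=\lambda_iQ^{-1/2}a_i,\qquad\bar g_i=\bar\lambda_iQ^{-1/2}\bar a_i.$$
The continuous function $\|g_i\|^2-\|\bar g_i\|^2$ is nonpositive at $\sigma_i=-1$ and nonnegative at $\sigma_i=1$. By Lem. 1 we can fix $\sigma$ with $\|g_i\|=\|\bar g_i\|$ for all $i$.

Let $h_1,\dots,h_r$ be the columns of $L^{-1}Q^{-1/2}$, and let $\tilde e$ be the unit vector along $Q^{1/2}e$. By (F4), Lem. 5 applies and gives a plan.

**Step 2: labels.** In each pair, at least one of $\lambda_i,\bar\lambda_i$ equals $1$. Mark such a side for every $i\in T\cup O$. The label of $x$ records:

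- the plan and all marks;
- the attributes $x_i$ for $i\in R\cup S\cup B$;
- both active indices for $i\in R\cup T$;
- the active index of the marked side for $i\in B\cup O$.

Suppose $x'$ has the same label, and let $z=y(x')-y(x)$. Facts (F1)–(F3) give $V_a(z)\le1$.

Put $\tilde z=Q^{1/2}z$. Then $g_i\cdot\tilde z=\lambda_i\,a_i\cdot z$, and likewise for $\bar g_i$. All the weights lie in $[0,1]$, so $V_g(\tilde z)\le1$. Also $|h_l\cdot\tilde z|=|z_l|/L\le1$. By (7), $\|\tilde z\|\le K$.

Let $u$ be the marked user of some $i\in T\cup O$, and let $\Delta_u(x)$ be the width of its window for $x$. This user has weight $1$ and keeps its active index, and its frame vector has length at most $1$. Equality in (4) therefore gives
$$|f_u(y(x'))-f_u(y(x))|\le K\Delta_u(x). \tag{9}$$

**Step 3: few vectors share a label.** Fix a label and such a user $u$. Among the vectors with this label, choose $x$ with the smallest $\Delta_u(x)$. By (9), all their values of $f_u$ lie in an interval of length $2K\Delta_u(x)$.

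Their windows, except possibly the lowest and the highest, lie inside this interval. They have disjoint interiors and width at least $\Delta_u(x)$. So attribute $i$ takes at most $2K+2$ values, and a label is shared by at most $(2K+2)^D$ vectors.

**Step 4: counting.** Let $j=D-|R|-|S|-|B|$ be the number of attributes not recorded. By (6), $|R|+|S|+|B|\le r-1$. This follows from the first inequality if $R\neq\emptyset$, and from the other two if $R=\emptyset$. Hence $1\le j\le D$.

The number of recorded indices is $n=D+|R|+|T|-|S|$. Again by (6),
$$4j-3(D-r)-n=3r-5|R|-3|S|-4|B|-|T|\ \ge\ |R|-|B|+2|T|\ \ge\ 0.$$
Therefore $n\le4j-3(D-r)\le j(D+3r)/D$, and
$$|X|\le A\,m^D\sum_{j=1}^D\Big(\frac{C^{(D+3r)/D}}m\Big)^j.$$
This is at most $m^D/2$ when $A_0$ is large enough. $\square$

**Lemma 7 (Small Catalogs).** Fix $C$ and $m$, and consider either all even thresholds or all arbitrary thresholds. Put $p=2D(Cr+2)$ in the first case and $p=2D(Cr+m+1)$ in the second. Suppose $|X|\le m^D/2$ for every model and all such thresholds. Then for every $N\ge Ap\log(Cm)$, some list of $N$ vectors of $[m]^D$ is contained in none of the sets $X$.

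*Proof.* The user vectors, user biases and thresholds are described by $p$ real parameters. Form the matrix with $r+1$ columns whose rows are the coefficients of the affine functions $\ell_{u,c}-\theta_{u,t}$.

We claim that the signs of its minors determine $X$. Indeed, $x\in X$ exactly when, for some choice of active indices, a system of weak linear inequalities given by signed rows of this matrix is feasible. A feasible system has a solution obtained by solving a nonsingular square subsystem with equality and setting the other variables to zero. At such a point, the value of any row is a signed ratio of two minors. This proves the claim.

There are at most $(Cm)^A$ minors, each of degree at most $r+1$ in the parameters. By Lem. 3 there are at most $(Cm)^{Ap}$ different sets $X$. Now draw $N$ independent uniform vectors. The probability that some $X$ contains them all is at most $(Cm)^{Ap}2^{-N}$, which is below $1$ for $N$ as stated. $\square$

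### B.3 Proof of the Main Results

#### B.3.1 Proof of Thm. 1

We divide the attributes into four kinds:

- $k$ *tangential* attributes $\xi_1,\dots,\xi_k$;
- $k/2$ *radial* attributes, stored as $\rho_2$, as $\rho_3=-\rho_4$, and so on up to $\rho_{k-1}=-\rho_k$;
- $d-2k+1$ *free* attributes, forming a vector $x_{\rm free}$;
- the remaining $P=D-d-1+k/2$ *packed* attributes $w_1,\dots,w_P$, shifted to lie in $\{0,\dots,m-1\}$.

**Step 1: digits.** Write each $w_l$ with $k$ digits in base $\lceil m^{1/k}\rceil$. List the digits of $w_1$, then those of $w_2$, and so on. Cut the list into $k$ consecutive groups of $P$ digits. Let $w_{l,j}$ be the contribution of group $j$ to $w_l$, including place values, so that $w_l=\sum_jw_{l,j}$.

With $\varepsilon=1/(20m)$, put $b_j=\sum_l\varepsilon^lw_{l,j}\in[0,1)$. Each $b_j$ takes at most $C$ values and determines all $w_{l,j}$.

Let $j(l)$ be the first group that holds a digit of $w_l$. Later groups hold no digit of an earlier attribute. Writing $w_{l,j(l)}=\psi_l(b_{j(l)})$, we get
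$$\Big|\,w_l-\psi_l(b_{j(l)})-\varepsilon^{-l}\sum_{j>j(l)}b_j\,\Big|\le2\varepsilon m=0.1. \tag{10}$$

**Step 2: items.** Let $\omega(b)=(b,\sqrt{1-b^2})$, and let $\tau(b)$ be a unit vector perpendicular to it. For small $\eta>0$, put
$$z_j=(1+\eta^3\rho_j)\,\omega(b_j)+\eta^2\xi_j\,\tau(b_j)\qquad(2\le j\le k),$$
$$q=(q_1,q'),\qquad q_1=b_1+\eta^2\xi_1,\qquad q'=(z_2,\ \eta^2z_3,\dots,\eta^2z_k,\ \eta^2x_{\rm free}).$$
Then $q\in\mathbb R^d$ and $\|q'\|^2=1+2\eta^3\rho_2+O(\eta^4)$. Here $O(\cdot)$ refers to $\eta\to0$ with $m$ and $D$ fixed.

Let $L_l(q')$ be $\varepsilon^{-l}$ times the sum of the first coordinates of the $z_j$ with $j>j(l)$. It is linear in $q'$. By (10), $\psi_l(b_{j(l)})+L_l(q')$ is within $0.1+O(\eta^2)$ of $w_l$.

Say that a user *reads* a quantity if an increasing affine function of $-s$ is within $1/4$ of it on all items. It suffices to read every attribute with both signs, since this fits both scores and rankings.

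**Step 3: users near the axis.** Give a user the vectors $(c+\kappa_c,\,p')$, where $c$ runs over the values of $b_1$ and $p'$ does not depend on $c$. If $\eta$ and all $\kappa_c$ are small, the nearest vector has $c=b_1$. Hence
$$-s=\text{const}-\kappa_{b_1}^2+2\eta^2\kappa_{b_1}\xi_1-2\eta^3\rho_2+2\langle p',q'\rangle+O(\eta^4).$$
Fix a small $\kappa>0$ independent of $\eta$. For sufficiently small $\eta$:

- The choice $\kappa_c=0$, $p'=0$ reads $-\rho_2$.
- The choice $\kappa_c=\pm\kappa$, $p'=0$ reads $\pm\xi_1$.
- If $j(l)=1$, the choice $\kappa_c=\sqrt{\eta(m\mp\psi_l(c))}$ and $2\langle p',\cdot\rangle=\pm\eta L_l$ reads $\pm w_l$.

**Step 4: distant users.** For unit vectors $p_c$ and reals $\beta_c$, as $M\to\infty$ with the items fixed,
$$-\|q-(M-\beta_c)p_c\|^2=-M^2+2M\big(\langle p_c,q\rangle+\beta_c\big)+O(1).$$
So, after an affine rescaling, a user can approximate arbitrarily well any maximum of $C$ affine functions whose gradients have the same nonzero length. This reads the free attributes with both signs.

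For $j\ge2$, let $c$ run over the values of $b_j$. If $\sigma\in\{-1,0,1\}$ and $\kappa,\eta$ are small, then
$$\max_c\langle\omega(c)+\sigma\kappa\tau(c),z_j\rangle=1+\eta^3\rho_j+\sigma\kappa\eta^2\xi_j,$$
because the maximum is attained at $c=b_j$. This reads $\rho_j$ when $\sigma=0$, and $\pm\xi_j$ when $\sigma=\pm1$. Together with Step 3, every radial and tangential attribute is now read with both signs.

Finally, let $j=j(l)\ge2$, and fix a large $M'$ independent of $\eta$. Then
$$\max_c\big[M'\langle\omega(c),z_j\rangle\pm\psi_l(c)\pm L_l(q')\big]=M'\pm\big(\psi_l(b_j)+L_l(q')\big)+O(\eta^3).$$
The gradients have equal length because $L_l$ does not involve $z_j$. This reads $\pm w_l$. $\square$

For Rem. 1, only the positive signs must be read. Then $\rho_2,\dots,\rho_k$ can store $k-1$ different attributes, and $k$ need not be even. This leaves $P=D-d$ packed attributes, and the rest of the proof is unchanged.

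#### B.3.2 Proof of Thm. 2

A model that fits the scores of the complete table has $X=[m]^D$ for some even thresholds, contradicting Lem. 4. For the second claim, apply Lem. 7 with even thresholds. Here $p=O_D(C)$, and (3) gives $\log(Cm)=O_D(\log m)$. $\square$

#### B.3.3 Proof of Thm. 3

For a large constant $A_1=A_1(D)$, put
$$m=\Big\lfloor\frac N{A_1\log N}\Big\rfloor,\qquad C_0=\big\lfloor(m/A_0)^{D/(D+3r)}\big\rfloor.$$
For large $N$ we have $1\le C_0\le m$, so $p=O_D(m)$ in Lem. 7. By Lems. 6 and 7, there are $N$ vectors in $[m]^D$ that lie in no common set $X$ of a model with $C_0$ vectors per user.

Rank these $N$ items by each attribute, breaking ties arbitrarily. The $D$ rankings and their reverses form a strict table.

Suppose a generalized model with at most $C_0$ vectors per user fits these rankings. By repeating vectors we may assume it has exactly $C_0$. For each user, a higher $m$-level rating then gives a strictly larger value of $f_u$. We can therefore place thresholds in the gaps so that all $N$ attribute vectors lie in $X$, a contradiction. Hence $C>C_0$, which is the claimed bound. $\square$
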